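\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\Lc}{\mathcal{L}^c_M}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\pot}{\partial\Omega}

\title{Discrete Residual Control for Elliptic Obstacle Problems:\\ A Short Proof with Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of Khan, Mardal and Mishra for mixed consistent physics-informed neural networks (CPINNs) applied to the obstacle problem. The estimate bounds the error of an admissible pair by its discrete loss and a remainder governed by Besov regularity. Our argument combines an energy inequality with the fact that a product of two nonzero polynomials cannot vanish on a large enough grid. As originally stated, the estimate is false for part of the parameter range. We prove it for exactly those parameters for which it is true, and the same proof gives a corrected estimate for all the others. Explicit examples show that the corrections are necessary.
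\end{abstract}

\section{Introduction}
Let $\Omega=(0,1)^d$ with $d\ge2$. Given a source $f$, an obstacle $\psi$ and boundary values $g$, the mixed form of the obstacle problem asks for $(u,\lambda)\in H^1(\Omega)\times H^{-1}(\Omega)$ with
\begin{equation}\label{prob}
-\Delta u-\lambda=f,\quad u\ge\psi,\quad \lambda\ge0,\quad \lambda(u-\psi)=0\quad\text{in }\Omega,
\qquad u=g\quad\text{on }\pot .
\end{equation}

Energy estimates for approximations of \eqref{prob} go back to Falk \cite{Falk}. F\"uhrer \cite{Fuhrer} showed that a least-squares functional containing the complementarity pairing bounds the error of every admissible approximation. A collocation method sees only point values, so it cannot evaluate such a functional. For the Poisson equation, Bonito, DeVore, Petrova and Siegel \cite{BDPS} overcame this difficulty with their consistent losses, which control the error up to a remainder determined by Besov smoothness. For parabolic obstacle problems, Damircheli \cite{Dam} instead encloses the integrals by validated numerics.

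Khan, Mardal and Mishra \cite{KMM} introduced a consistent loss $\Lc$ for \eqref{prob}. Their main error estimate \cite[Theorem~5.3]{KMM}, in notation recalled in Section~\ref{sec2}, states that every admissible pair $(v,\mu)$ satisfies
\begin{equation}\label{claim}
\|(u,\lambda)-(v,\mu)\|_U^2\lesssim \Lc(v,\mu)+\bigl(1+\|(v,\mu)\|_{\UU}^2\bigr)\,\mathfrak R ,
\end{equation}
where, on a uniform grid with $\tilde m$ domain sites and $\bar m$ boundary sites,
\[
\mathfrak R=\max\bigl\{\tilde m^{-2s/d},\ \bar m^{-2(\bar s-1)/(d-1)},\ \tilde m^{-2(\check s-1)/d}\bigr\}.
\]
Theirs is the only earlier argument for \eqref{claim} that we know. It uses a stability theorem, simplicial interpolation, discrete versions of the $L^\gamma$, $H^1$ and $H^{1/2}$ norms, and a quadrature estimate for $\langle\mu,v-\psi\rangle$. In its last display the exponent of the quadrature error is doubled, and this step cannot be justified. If $v-\psi\equiv1$ and $\mu$ has a bump of height $\tilde m^{-s/d}$ inside each grid cell, then the discrete pairing is zero and the exact one is of order $\tilde m^{-s/d}$.

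We avoid estimating the pairing of $\mu$ with $v-\psi$. On each small patch, either the samples of $\mu(v-\psi)$ control its size, or one factor is no larger than a multiple of its own polynomial approximation error. In the second case we delete that factor before applying the energy inequality. The deleted part then enters the bound squared.

\subsection{Our contribution}
\begin{itemize}
\item \textbf{A short proof.} One local inequality, Lemma~\ref{product}, replaces the interpolation operator, the three norm equivalences and the quadrature estimate. The outside tools are Sobolev embeddings, the Bramble--Hilbert lemma and real interpolation. No result of \cite{KMM} or \cite{BDPS} is used in the proof.
\item \textbf{An estimate for all parameters.} Theorem~\ref{main} holds under the hypotheses of \cite{KMM}, with nothing added.
\item \textbf{The exact range of validity.} Estimate \eqref{claim} fails for $d=2$, and for some smoothness parameters when $d\ge3$. Theorem~\ref{range} identifies these cases. In every other case, \eqref{claim} follows from Theorem~\ref{main} as stated.
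\end{itemize}

Several ingredients are adapted from earlier work. Lemma~\ref{energy} is a perturbed form of the energy argument in \cite{Falk,Fuhrer,KMM}. Lemma~\ref{product} is a bilinear version of the norming set argument behind sampling inequalities \cite{JSW,NWW}. Localization by hat functions, with nodes treated according to the local state of contact, is familiar from a posteriori analysis \cite{NSV}. Bumps hidden between the data sites are the standard source of lower bounds in optimal recovery, and the exceptional role of $d=2$ is already noted in \cite{BDPS}.

\subsection{Outline of the paper}
Section~\ref{sec2} fixes the setting and proves the energy inequality. Section~\ref{sec3} contains the local estimates and the proof of the main theorem. Section~\ref{sec4}, which that proof does not use, gives the matching examples.

\section{Functional setting and loss formulation}\label{sec2}
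\subsection{Function spaces}
We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $H^1_0(\Omega)$. Following \cite{KMM}, we fix three Besov spaces
\begin{align*}
\BB&=B^s_{pq}(\Omega), & s&>d/p, & p&\in[1,\infty],\\
\check\BB&=B^{\check s}_{\check p\check q}(\Omega), & \check s&>d/\check p, & \check p&\in[1,2],\\
\bar\BB&=B^{\bar s}_{\bar p\bar q}(\Omega), & \bar s&>d/\bar p, & \bar p&\in[1,2],
\end{align*}
with $q,\check q,\bar q\in[1,\infty]$. All three embed in $C(\overline\Omega)$, and the last two embed in $H^1(\Omega)$. The data satisfy
\begin{equation}\label{data}
\|f\|_{\BB}\le1,\qquad \|\psi\|_{\check\BB}\le1,\qquad \|g\|_{\operatorname{Tr}(\bar\BB)}\le1 .
\end{equation}
Error and regularity are measured by
\begin{align*}
\|(v,\mu)\|_U^2&=\|v\|_{H^1(\Omega)}^2+\|\Delta v+\mu\|_{-1}^2,\\
\|(v,\mu)\|_{\UU}&=\max\bigl\{\|\Delta v+\mu\|_{\BB},\ \|\operatorname{Tr}v\|_{\operatorname{Tr}(\bar\BB)},\ \|v\|_{\check\BB},\ \|\mu\|_{\BB}\bigr\}.
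\end{align*}
Constants implied by $\lesssim$ and $\simeq$ depend only on $d$ and the Besov parameters.

\subsection{Stability of the mixed problem}
Let $K=\{v\in H^1(\Omega): v\ge\psi,\ v|_{\pot}=g\}$. The admissible set of \cite{KMM} is
\[
K^s=\{(v,\mu)\in K\times H^{-1}(\Omega):\mu\ge0\}.
\]
When $K\ne\emptyset$, the solution of \eqref{prob} consists of the unique minimizer $u$ of $\frac12\|\nabla v\|^2-\langle f,v\rangle$ over $K$, together with $\lambda=-\Delta u-f$. It is characterized by
\begin{equation}\label{VI}
u\in K,\qquad \langle\lambda,y-u\rangle\ge0\quad\text{for all }y\in K .
\end{equation}
For $(v,\mu)\in K^s$ we denote the gap and the residual by
\[
w=v-\psi\ge0,\qquad \rho=\Delta v+\mu+f .
\]
Since $\Delta u+\lambda=-f$, we have
\begin{equation}\label{errid}
\|(u,\lambda)-(v,\mu)\|_U^2=\|u-v\|_{H^1(\Omega)}^2+\|\rho\|_{-1}^2 .
\end{equation}
The next lemma lets us remove a part $z$ of the gap and replace $\mu$ by another multiplier $\nu$.

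\begin{lemma}\label{energy}
Let $(v,\mu)\in K^s$. If $z\in H^1_0(\Omega)$, $z\le w$ and $0\le\nu\in L^2(\Omega)$, then
\[
\|(u,\lambda)-(v,\mu)\|_U^2\lesssim\|\rho\|_{-1}^2+\|\mu-\nu\|_{-1}^2+\|\nabla z\|^2+\int_\Omega\nu\,(w-z).
\]
\end{lemma}
\begin{proof}
Put $e=v-z-u\in H^1_0(\Omega)$ and $\xi=\mu-\nu-\rho+\Delta z$, so that $-\Delta e=\nu-\lambda+\xi$. Since $v-z\in K$, \eqref{VI} gives $\langle\lambda,e\rangle\ge0$. Since $u\ge\psi$, we have $e\le w-z$. Testing with $e$ gives
\[
\|\nabla e\|^2\le\int_\Omega\nu\,(w-z)+\|\xi\|_{-1}\|\nabla e\| .
\]
Hence $\|\nabla e\|^2\le2\int_\Omega\nu(w-z)+\|\xi\|_{-1}^2$. Now use $v-u=e+z$, Poincar\'e's inequality and \eqref{errid}.
\end{proof}

\subsection{Discrete loss}
Let $1/h$ be a positive integer, and call the points $x_i$ of $h\mathbb Z^d\cap\overline\Omega$ nodes. The grid $G_{k,r}$ of \cite{BDPS,KMM} has this form, with $h=2^{-k}/(r-1)$. The set $\XX$ of domain sites consists of the nodes; it will make no difference whether those on $\pot$ are included. The boundary sites are the nodes on $\pot$. Thus $\tilde m\simeq h^{-d}$, $\bar m\simeq h^{1-d}$ and
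\begin{equation}\label{sigma}
\mathfrak R\simeq h^{2\sigma},\qquad \sigma=\min\{s,\ \bar s-1,\ \check s-1\}>0 .
\end{equation}
The loss \cite[(3.1)]{KMM} has two boundary terms, which form a squared discrete $H^{1/2}(\pot)$ norm of $v-g$. They vanish on $K^s$, where the loss is
\[
\Lc(v,\mu)=\Bigl[\frac1{\tilde m}\sum_{x\in\XX}|\rho(x)|^\gamma\Bigr]^{2/\gamma}
+\frac1{\tilde m}\sum_{x\in\XX}\mu(x)w(x),\qquad \gamma=\frac{2d}{d+2}.
\]
Remark~\ref{trace} shows that the condition $v|_{\pot}=g$ cannot be dropped, even with the boundary terms present.

\section{Local discretization}\label{sec3}
Fix an integer $n>\max\{s,\check s\}$, and let $\mathcal P_n$ be the polynomials of total degree at most $n$. In the next three lemmas, $h\le1/(2n+2)$.

Let $\varphi_i$ be the piecewise multilinear hat function of the node $x_i\in\overline\Omega$. Then $\varphi_i\ge0$, $\sum_i\varphi_i=1$ and $|\nabla\varphi_i|\lesssim h^{-1}$ on $\Omega$. Choose an open cube $Q_i\subset\Omega$ of side $(2n+2)h$, with vertices at nodes, whose closure contains the support of $\varphi_i$. These cubes have bounded overlap, and each contains a tensor grid of $(2n+1)^d$ sites. Define
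\[
[F]_i=\max_{\XX\cap Q_i}|F|,\qquad \|F\|_i=\sup_{Q_i}|F|,\qquad
\|F\|_i'=\|F\|_i+h^{1-d/2}\|\nabla F\|_{L^2(Q_i)} .
\]
Let $E_i(F)$ and $E_i'(F)$ be the distances from $F$ to $\mathcal P_n$ in $\|\cdot\|_i$ and $\|\cdot\|_i'$. All these quantities are unchanged when $Q_i$ is rescaled so that $h=1$.

\subsection{Sampling a product}
\begin{lemma}\label{product}
There is $C_0=C_0(d,n)$ such that, for $F\in C(\overline\Omega)$ and $G\in C(\overline\Omega)\cap H^1(\Omega)$,
\[
\|F\|_i\,\|G\|_i'\le C_0\bigl([FG]_i+E_i(F)\,\|G\|_i'+\|F\|_i\,E_i'(G)\bigr).
\]
\end{lemma}
\begin{proof}
Rescale to $h=1$. If $P,R\in\mathcal P_n$ are nonzero, then $PR$ is a nonzero polynomial of degree at most $2n$, so $[PR]_i>0$. By compactness of the unit spheres of $\mathcal P_n$,
\[
\|P\|_i\|R\|_i'\lesssim[PR]_i\qquad\text{for all }P,R\in\mathcal P_n .
\]
Take for $P$ and $R$ best approximations of $F$ and $G$ in the respective norms. Then $\|P\|_i\le2\|F\|_i$. Replacing $(P,R)$ by $(F,G)$ therefore changes each side by at most $E_i(F)\|G\|_i'+2\|F\|_iE_i'(G)$.
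\end{proof}

\subsection{Two standard estimates}
\begin{lemma}\label{besov}
For $F\in\BB$ and $G\in\check\BB$,
\[
\|(E_i(F))_i\|_{\ell^p}\lesssim h^{s-d/p}\|F\|_{\BB},\qquad
\|(E_i'(G))_i\|_{\ell^{\check p}}\lesssim h^{\check s-d/\check p}\|G\|_{\check\BB}.
\]
\end{lemma}
\begin{proof}
Let $t\in(d/p,n)$ be a noninteger. On a fixed cube, $W^{t,p}$ embeds in the continuous functions, and the Bramble--Hilbert lemma states that $\inf_{P\in\mathcal P_n}\|F-P\|_{W^{t,p}}\lesssim|F|_{W^{t,p}}$ (see \cite{DS}; for $p=\infty$ this is Taylor's theorem). Scaling gives $E_i(F)\lesssim h^{t-d/p}|F|_{W^{t,p}(Q_i)}$. By bounded overlap,
\[
\|(E_i(F))_i\|_{\ell^p}\lesssim h^{t-d/p}\|F\|_{W^{t,p}(\Omega)} .
\]
Choose $\eta>0$ so that both values $t=s\pm\eta$ are allowed. By the real interpolation identity
$B^s_{p\infty}=(W^{s-\eta,p},W^{s+\eta,p})_{1/2,\infty}$ \cite{DP} and the embedding $\BB\subset B^s_{p\infty}$, we can write $F=F_++F_-$ with $\|F_\pm\|_{W^{s\pm\eta,p}}\lesssim h^{\mp\eta}\|F\|_{\BB}$. The first bound follows because $E_i$ is subadditive. The second has the same proof, since $W^{t,\check p}$ also embeds in $H^1$ when $t>d/\check p$ and $\check p\le2\le d$.
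\end{proof}

Set $L_h=1$ if $d\ge3$, and $L_h=1+\log(1/h)$ if $d=2$.

\begin{lemma}\label{dual}
If $|F|\le\sum_ib_i\mathbf 1_{Q_i}$ a.e., with $b_i\ge0$, then $\|F\|_{-1}\lesssim L_h^{1/2}h^{d/\gamma}\|b\|_{\ell^\gamma}$.
\end{lemma}
\begin{proof}
For $d\ge3$, use $L^\gamma(\Omega)\subset H^{-1}(\Omega)$ and bounded overlap. For $d=2$ we have $\gamma=1$, and $\|\phi\|_{L^\tau}\lesssim\sqrt\tau\,\|\nabla\phi\|$ for $\phi\in H^1_0(\Omega)$, uniformly in $\tau\ge2$ \cite[Section~7.8]{GT}. With $\tau=2L_h$, H\"older's inequality gives
$\int_{Q_i}|\phi|\lesssim h^{2-2/\tau}\|\phi\|_{L^\tau}\lesssim h^2L_h^{1/2}\|\nabla\phi\|$.
Multiply by $b_i$ and sum.
\end{proof}

\subsection{Discrete residual control}
Define
\[
\alpha=s-d\Bigl(\frac1p-\frac1\gamma\Bigr)_+,\qquad \beta=2+\check p\,(\check s-2),
\]
and
\[
\kappa=\begin{cases}
\max\bigl\{\beta,\ d-1+\frac32(\check s-d/\check p)\bigr\}, & 1\le\check p\le\frac32,\\[1mm]
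\min\bigl\{\beta,\ \frac32(\check s-1/\check p)\bigr\}, & \frac32<\check p\le2 .
\end{cases}
\]
For example, if $p\ge\gamma$, $\check p=2$ and $\check s\le5/2$, then $2\alpha=2s$ and $\kappa=2(\check s-1)$. These are the exponents that \eqref{claim} assigns to $f$ and $\psi$.

\begin{theorem}\label{main}
Assume \eqref{data}. Every $(v,\mu)\in K^s$ with $\|(v,\mu)\|_{\UU}<\infty$ satisfies
\[
\|(u,\lambda)-(v,\mu)\|_U^2\lesssim L_h\,\Lc(v,\mu)+\bigl(1+\|(v,\mu)\|_{\UU}^2\bigr)\bigl(L_h\,h^{2\alpha}+h^\kappa\bigr).
\]
\end{theorem}
\begin{proof}
Divide $f,g,\psi,v,\mu$ by $M=1+\|(v,\mu)\|_{\UU}$. This divides the squared error and the loss by $M^2$. We may therefore assume
\[
\|\rho\|_{\BB}\le1,\qquad\|\mu\|_{\BB}\le1,\qquad\|w\|_{\check\BB}\le1,
\]
and must bound the squared error by a multiple of $L_h(\Lc+h^{2\alpha})+h^\kappa$. If $h>1/(2n+2)$, Lemma~\ref{energy} with $z=0$ and $\nu=\mu$ suffices. Otherwise, let
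\[
I_\mu=\{i:\|\mu\|_i\le4C_0E_i(\mu)\},\qquad I_w=\{i:\|w\|_i'\le4C_0E_i'(w)\}.
\]
For all other indices, the last two terms in Lemma~\ref{product} can be absorbed on the left:
\begin{equation}\label{resolved}
\|\mu\|_i\,\|w\|_i'\le2C_0[\mu w]_i\qquad(i\notin I_\mu\cup I_w).
\end{equation}
We choose $\nu$ and $z$ and bound the terms in Lemma~\ref{energy}.

\medskip\noindent\emph{Step 1: the residual and the multiplier.}
Let $\nu=0$ on $\bigcup_{i\in I_\mu}Q_i$ and $\nu=\mu$ elsewhere. By the definition of $I_\mu$, and by Lemma~\ref{product} with $G=1$,
\[
|\mu-\nu|\lesssim\sum_iE_i(\mu)\mathbf 1_{Q_i},\qquad
|\rho|\lesssim\sum_i\bigl([\rho]_i+E_i(\rho)\bigr)\mathbf 1_{Q_i}.
\]
For $F=\mu$ and $F=\rho$, Lemma~\ref{besov} gives $h^{d/\gamma}\|(E_i(F))_i\|_{\ell^\gamma}\lesssim h^\alpha$. Here we use H\"older's inequality if $p\ge\gamma$, and $\ell^p\subset\ell^\gamma$ otherwise. Lemma~\ref{dual} and bounded overlap now yield
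\begin{equation}\label{step1}
\|\rho\|_{-1}^2+\|\mu-\nu\|_{-1}^2\lesssim L_h(\Lc+h^{2\alpha}).
\end{equation}

\noindent\emph{Step 2: the gap.}
We take $z=\sum_i\theta_i\varphi_iw$, with Lipschitz functions $0\le\theta_i\le1$ chosen below so that each summand lies in $H^1_0(\Omega)$. Then $z\le w$, and by bounded overlap
\begin{equation}\label{cost}
\|\nabla z\|^2+\int_\Omega\nu(w-z)\lesssim\sum_ic_i,\qquad
c_i=\|\nabla(\theta_i\varphi_iw)\|^2+\int_{Q_i}(1-\theta_i)\,\nu w .
\end{equation}
For $i\notin I_w$, take $\theta_i=0$. Either $\nu=0$ on $Q_i$ or \eqref{resolved} applies, so
\begin{equation}\label{step2}
\sum_{i\notin I_w}c_i\lesssim h^d\sum_i[\mu w]_i\lesssim\Lc .
\end{equation}
For $i\in I_w$, write $\|w\|_i'=h^2a_i$. Then $\|\nabla(\varphi_iw)\|^2\lesssim h^{d+2}a_i^2$, and on $Q_i$ we have $w\le h^2a_i$ and $\nu\lesssim1$. There are three cases.
\begin{enumerate}
\item[(a)] If $a_i\ge1$ or $a_i=0$, take $\theta_i=0$. Then $c_i\lesssim h^{d+2}a_i$.
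\item[(b)] If $0<a_i<1$ and $x_i\in\Omega$, take $\theta_i=1$. Then $c_i\lesssim h^{d+2}a_i^2$.
\item[(c)] If $0<a_i<1$ and $x_i\in\pot$, take $\theta_i=\min\{1,\operatorname{dist}(\cdot,\pot)/\delta\}$ with $\delta=h\sqrt{a_i}$. The part of $Q_i$ where $\theta_i<1$ has measure $\lesssim h^{d-1}\delta$, so
\[
c_i\lesssim h^{d+2}a_i^2+h^{d-1}\delta\,\bigl(\delta^{-2}h^4a_i^2+h^2a_i\bigr)\lesssim h^{d+2}a_i^{3/2}.
\]
\end{enumerate}

\noindent\emph{Step 3: summation over $I_w$.}
By the definition of $I_w$ and Lemma~\ref{besov},
\begin{equation}\label{T}
\|(a_i)_{i\in I_w}\|_{\ell^{\check p}}\lesssim T:=h^{\check s-2-d/\check p},
\qquad\text{and}\qquad h^{d+2}T^{\check p}=h^\beta .
\end{equation}
Suppose $\check p\le3/2$. In all three cases $c_i\lesssim h^{d+2}\min\{a_i^{\check p},a_i^{3/2}\}$. Since $\ell^{\check p}\subset\ell^{3/2}$,
\[
\sum_{i\in I_w}c_i\lesssim h^{d+2}\min\{T^{\check p},T^{3/2}\}=h^\kappa .
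\]
Suppose $\check p>3/2$. In cases (a) and (b) we have $c_i\lesssim h^{d+2}a_i^{\check p}$, and these terms sum to $O(h^\beta)$. Case (c) occurs for $O(h^{1-d})$ indices. By H\"older's inequality, they contribute at most a multiple of
\[
h^{d+2}\,T^{3/2}\,(h^{1-d})^{1-3/(2\check p)}=h^{\frac32(\check s-1/\check p)} .
\]
So again $\sum_{i\in I_w}c_i\lesssim h^\kappa$. Insert this bound and \eqref{step1}--\eqref{step2} in Lemma~\ref{energy}.
\end{proof}

\begin{remark}
For $d=2$, the logarithm disappears if the loss and $\alpha$ are formed with any fixed $\gamma>1$. Indeed, then $L^\gamma(\Omega)\subset H^{-1}(\Omega)$, and Lemma~\ref{dual} holds with $L_h=1$ and a constant depending on $\gamma$.
\end{remark}

\section{Optimality of the rates}\label{sec4}
\subsection{Pairs with zero loss}
Fix $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac14,\frac14]^d$. Write $x=(x',t)$ with $t\in\mathbb R$, and set
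\[
\Phi(x)=\sum_{j=1}^N\zeta\bigl((x-\xi_j)/h\bigr).
\]
We speak of \emph{interior bumps} if the $\xi_j$ are distinct centers of grid cells. We speak of \emph{boundary bumps} if they are distinct centers of cell faces in $\{t=0\}$. In both cases the supports are disjoint and contain no node. Derivatives of $\Phi$ of order $k\le n$ have $L^p$ norm $\lesssim h^{-k}(Nh^d)^{1/p}$. The modulus of smoothness thus satisfies $\omega_n(\Phi,\tau)_p\lesssim\min\{1,(\tau/h)^n\}(Nh^d)^{1/p}$, and
\begin{equation}\label{bump}
\|\Phi\|_{\BB}\lesssim N^{1/p}h^{d/p-s}.
\end{equation}
The analogous bounds hold in $\check\BB$ and $\bar\BB$. Below, $\varepsilon>0$ is a small constant independent of $h$.

\begin{proposition}\label{lower}
For every grid there are data satisfying \eqref{data} and a pair $(v,\mu)\in K^s$ with
\[
\|(v,\mu)\|_{\UU}\le1,\qquad\Lc(v,\mu)=0,\qquad\|(u,\lambda)-(v,\mu)\|_U^2\gtrsim h^{2\alpha}.
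\]
If $\check s\ge2$, the same holds with $h^\kappa$ in place of $h^{2\alpha}$.
\end{proposition}
\begin{proof}
For the first claim take $v=\mu=\psi=0$, $g=0$ and $f=\varepsilon N^{-1/p}h^{s-d/p}\Phi$, with interior bumps. The loss is zero, and by \eqref{errid} the error is at least $\|f\|_{-1}$. If $p\ge\gamma$, take $N=h^{-d}$ and test $f$ against a fixed smooth positive function in $H^1_0(\Omega)$. This gives $\|f\|_{-1}\gtrsim h^s$. If $p<\gamma$, take $N=1$. Then
$\|f\|_{-1}\ge\|f\|^2/\|\nabla f\|\simeq h^{s-d/p+d/2+1}=h^\alpha$.

For the second claim let $c=1/\|1\|_{\BB}$, and take
\[
v=0,\qquad g=0,\qquad\mu=c,\qquad f=-c,\qquad\psi=-\varepsilon h^2a\,\Phi ,
\]
where $0<a\le1$ and $N^{1/\check p}a\le T$, with $T$ as in \eqref{T}. By \eqref{bump} the data satisfy \eqref{data}. The pair is admissible and its loss is zero.

We use the usual comparison principle: if $y\in K$ and $-\Delta y\ge f$, then $u\le y$. To see it, put $\phi=(u-y)_+$ and test \eqref{VI} with $u-\phi\in K$. This gives $\int\nabla u\cdot\nabla\phi\le\int f\phi\le\int\nabla y\cdot\nabla\phi$, so $\phi=0$.

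For interior bumps, $\psi\in K$ and $|\Delta\psi|\lesssim\varepsilon$. For small $\varepsilon$, comparison gives $u=\psi$. Hence
\begin{equation}\label{lowint}
\|\nabla u\|^2\gtrsim Nh^{d+2}a^2 .
\end{equation}
For boundary bumps, let $\delta=h\sqrt a/4$ and $\theta(x)=\chi(t/\delta)$. Here $\chi$ is a fixed smooth function with $0\le\chi\le1$, $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Then $\theta\psi\in K$ and $|\Delta(\theta\psi)|\lesssim\varepsilon h^2a/\delta^2\lesssim\varepsilon$. Comparison gives $\psi\le u\le\theta\psi$, so $u=\psi$ for $t\ge\delta$. For $x'$ in a set of measure $N(h/2)^{d-1}$, the function $u(x',\cdot)$ therefore passes from $0$ to $-\varepsilon h^2a$ on $[0,\delta]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lowbd}
\|\nabla u\|^2\gtrsim Nh^{d-1}(h^2a)^2/\delta\simeq Nh^{d+2}a^{3/2}.
\end{equation}
Since $\check s\ge2$, we have $T^{\check p}=h^{\beta-d-2}\le h^{-d}$, and the following choices are allowed.
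\[
\begin{array}{c|c|c|c|c}
\text{range}&\text{bumps}&N&a&\text{lower bound}\\ \hline
\beta\le d+2&\text{interior}&\lfloor T^{\check p}\rfloor&1&h^\beta\\
\beta\ge3&\text{boundary}&h^{1-d}&h^{\check s-2-1/\check p}&h^{\frac32(\check s-1/\check p)}\\
\beta\ge d+2&\text{boundary}&1&T&h^{d-1+\frac32(\check s-d/\check p)}
\end{array}
\]
The exponents in the last two rows equal
\[
\beta+\Bigl(\frac3{2\check p}-1\Bigr)(\beta-3)\qquad\text{and}\qquad\beta+\Bigl(\frac3{2\check p}-1\Bigr)(\beta-d-2).
\]
So the second row gives $h^\kappa$ if $\check p>3/2$ and $\beta\ge3$, and the third does if $\check p\le3/2$ and $\beta\ge d+2$. In all other cases $\kappa=\beta\le d+2$, and the first row applies.
\end{proof}

\subsection{Range of validity of the original estimate}
\begin{theorem}\label{range}
Fix $d$ and the Besov parameters, and let $\sigma=\min\{s,\bar s-1,\check s-1\}$. Estimate \eqref{claim} holds, with a constant independent of the grid, the data and the admissible pair, if and only if
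\[
d\ge3,\qquad\alpha\ge\sigma,\qquad\kappa\ge2\sigma .
\]
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{main} and \eqref{sigma}. Conversely, assume \eqref{claim} and let $h\to0$ in Proposition~\ref{lower}. This gives $\alpha\ge\sigma$, and also $\kappa\ge2\sigma$ if $\check s\ge2$. If $\check s<2$, then $\kappa=\beta\ge2(\check s-1)\ge2\sigma$ automatically.

Finally let $d=2$. Take $v=\mu=\psi=0$, $g=0$ and any smooth $f$ with $\|f\|_{\BB}\le1$. As $h\to0$, the loss tends to $\|f\|_{L^1}^2$. By \eqref{errid} and homogeneity, \eqref{claim} would give $\|f\|_{-1}\lesssim\|f\|_{L^1}$ for all smooth $f$. By duality, $H^1_0(\Omega)$ would embed in $L^\infty(\Omega)$, which is false.
\end{proof}

Failure occurs even for $p=\check p=\bar p=2$ and $d=3$. With $s=2$ and $\check s=\bar s=3$, estimate \eqref{claim} has remainder $h^4$, whereas the sharp remainder is $h^{15/4}$.

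\begin{remark}[Obstacles that match the boundary data]
Suppose $\psi=g$ on $\pot$, as in \cite[Theorem~1]{Fuhrer}. Then $w\in H^1_0(\Omega)$, so choice (b) in the proof of Theorem~\ref{main} is available at boundary nodes too. Now $c_i\lesssim h^{d+2}\min\{a_i^{\check p},a_i^2\}$ for all $i\in I_w$, and $\kappa$ improves to
\[
\kappa_0=\max\{\beta,\ d-2+2(\check s-d/\check p)\}.
\]
For $\check s\ge2$ this is sharp, by the first row of the table when $\beta\le d+2$, and by \eqref{lowint} with $N=1$, $a=T$ otherwise. Hence Theorem~\ref{range} holds for such data with $\kappa_0$ in place of $\kappa$. In particular, for $d\ge3$, $p\ge\gamma$ and $\check p=2$, estimate \eqref{claim} then holds at every order of smoothness.
\end{remark}

\begin{remark}[The boundary condition]\label{trace}
Let $\Psi=\varepsilon h^2a\Phi$ with boundary bumps. Take $f=-c$, the zero obstacle and $g=\Psi|_{\pot}$. Comparison with $(1-\theta)\Psi$ gives $u=0$ for $t\ge\delta$, so \eqref{lowbd} holds again. Now freeze $h$ and $\Phi$ and let $a\to0$. Then $g$ is $O(a)$ in the Lipschitz norm, while $\|\nabla u\|^2\gtrsim a^{3/2}$.

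The pair $(0,c)$ meets every constraint except $v|_{\pot}=g$. Its loss, with the boundary terms included, is $O(a^2)$ uniformly over all sampling grids. Refining the sampling grid and then letting $a\to0$ shows that \eqref{claim} does not extend to such pairs for any parameters.

Since $g=0$ gives $u=0$, the example also shows that $g\mapsto u$ is not Lipschitz from $H^{1/2}(\pot)$ to $H^1(\Omega)$. This contradicts \cite[Theorem~4.2]{KMM} and the bound \cite[(4.3)]{KMM} from which the optimal recovery rates of that paper are derived.
\end{remark}

\section{Conclusion}
The discrete mixed loss controls the error in the obstacle problem for a local reason. On each patch, the samples detect the product of the multiplier and the gap, unless one factor is small enough to be removed. This gives the estimate of \cite{KMM} wherever it is valid. Elsewhere it gives a replacement that accounts for the failure of $L^1\subset H^{-1}$ in the plane, for data of low integrability, and for thin layers at the boundary.

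\end{document}
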